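# Active Damping of DC Networks with Constant Power Loads Beyond the Existence of Equilibria: A Periodic Control Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that shunt dampers, which supply no net energy, can operate a DC network under constant power loads for which it has no equilibrium. We consider resistive–inductive networks with one source of voltage $E$, and keep all bus voltages in $(0,E]$. If the buses stay connected when the source is removed, an arbitrarily small ripple passes every static loadability limit except the one at which all voltages equal $E/2$. No load larger than $4E^2/(\pi^2R)$ can be sustained at effective resistance $R$ from the source, against $E^2/(4R)$ at equilibrium, and uniform feeders with many dampers approach this value. With $m$ loads, the supremum over all networks of the factor by which the static limit can be exceeded is asymptotic to $8m/\pi^2$. Both constants are also determined under any lower voltage limit. The upper bounds hold for every controller. The constructions require a damper with sufficiently small losses and inductance at every bus, and impose no current ratings. An adaptive passivity-based controller makes them locally exponentially stable.

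## 1. Introduction

This note deals with the largest Constant Power Loads (CPLs) that a DC network can supply indefinitely. That limit is usually identified with the existence of equilibria. For a load behind a resistance $R$, it is the classical bound $E^2/(4R)$.

The static problem is well understood. A necessary condition, in the form of a matrix inequality, was given in (Barabanov et al., 2016), and a method to decide existence in (Matveev et al., 2020). The set of feasible demands was completely characterized in (Jeeninga et al., 2020a,b).

Active damping allows operation very close to this limit. In (Machado et al., 2018), a converter in parallel with a single CPL, called a *shunt damper*, holds the bus at $E/2$. It stabilizes a load of 479 W on a line whose equilibria disappear at 480 W. An observer-based design with experiments appears in (Machado et al., 2021). We ask whether the same dampers can take a network *past* the point where its equilibria disappear.

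The mechanism we use has precedents. Power is exchanged at a second frequency inside the converter of (Ferreira, 2013), and by phase-shifted square waves in (De Doncker et al., 1991). Superimposed frequencies serve for load sharing in (Peyghami et al., 2017) and for waveform shaping under a peak limit in (Brüske et al., 2017). Testing a steady state against sinusoidal perturbations goes back to (Bittanti et al., 1973). Transfer limits of a voltage-supported AC branch are derived in (Morton, 2022), and loadability under periodically forced *demand* is studied in (Desai et al., 2026). To our knowledge, the constant loads that periodic operation can sustain in a DC network have not been determined.

The main contribution of this note is a sharp maximum power transfer law, valid for every topology and every controller. For voltages in $(0,E]$, it replaces the constant $1/4$ by $4/\pi^2$. We also find which static limits can be passed, and the asymptotically sharp gain for many loads. The periodic regimes are stabilized locally by extending the Passivity-Based Control (PBC) and Immersion and Invariance (I&I) design of (Machado et al., 2018).

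Section 2 describes the network and the objectives, and Section 3 adds the dampers. The main results are in Section 4. Section 5 gives a numerical example, and Section 6 lists open problems.

## 2. Problem Formulation

### 2.1 The open-loop network

Consider a simple connected graph with a source $0$, where $v_0=E>0$, and buses $1,\dots,n$. A line $e$ oriented from $k$ to $l$, and a bus $k$, obey

$$
L_e\dot i_e=-r_ei_e+v_k-v_l,\qquad C_k\dot v_k=I_k-\frac{P_k}{v_k}. \tag{1}
$$

Here $I_k$ is the net line current entering bus $k$. We assume $r_e,L_e,C_k>0$, $P_k\ge0$ and $v_k>0$. Vector inequalities are componentwise.

Let $Y$ be the Laplacian with weights $1/r_e$, without the row and column of the source. It satisfies $Y^{-1}\ge0$. The effective resistance from the source to a nonempty set $S$ of buses is given by

$$
\frac1{R(S)}=\min\Big\{\sum_{e=(k,l)}\frac{(\varphi_k-\varphi_l)^2}{r_e}:\ \varphi_0=0,\ \varphi=1\text{ on }S\Big\}. \tag{2}
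$$

If the voltages are bounded on $[0,\infty)$, so are the line currents. Hence the time averages of all polynomials of degree at most two in $(v,i)$ converge along some sequence of horizons tending to infinity. We denote these limits by $\langle\cdot\rangle$. Averaging the line equation, and its product with $i_e$, gives

$$
r_e\langle i_e\rangle=\langle v_k-v_l\rangle,\qquad r_e\langle i_e^2\rangle=\langle (v_k-v_l)i_e\rangle. \tag{3}
$$

### 2.2 Equilibrium analysis

Constant voltages $v$ deliver the powers $p(v):=\operatorname{diag}(v)Y(E\mathbf 1-v)$. Define

$$
\mathcal F:=\{P\ge0:\ P\le p(v)\text{ for some constant }v>0\}.
$$

A demand dominated by a feasible demand is feasible (Jeeninga et al., 2020b). Thus $\mathcal F$ is exactly the set of loads for which (1) has an equilibrium. For a single load at bus $k$, the condition is $P_k\le E^2/(4R(k))$.

Without dampers, oscillations do not enlarge this set.

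**Proposition 1.** *If (1) has a bounded solution on $[0,\infty)$, then $P\in\mathcal F$.*

*Proof.* Averaging the bus equation and using Jensen's inequality gives $\langle v_k\rangle\langle I_k\rangle\ge P_k$. By (3), this reads $p(\langle v\rangle)\ge P$. If $\langle v_k\rangle=0$, then $P_k=0$ and $\langle I_k\rangle=0$, so all neighbors of $k$ have zero mean voltage. This would propagate to the source. Hence $\langle v\rangle>0$. ∎

### 2.3 Control objectives

Fix $a\in[0,1)$. We say that the voltages are *in the band $a$* if $aE<v_k(t)\le E$ for all $k$ and $t$. No gain can then be attributed to overvoltage. The objectives are the following.

- **CO1.** Supply loads outside $\mathcal F$ with voltages in the band.
- **CO2.** Find how far outside $\mathcal F$ any controller can go.
- **CO3.** Stabilize such regimes with admissible duty cycles and unknown $P$.

## 3. Augmented Circuit Model

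We connect the damper used in (Machado et al., 2018) to every bus. The line equations are unchanged, and each bus now obeys

$$
\begin{aligned}
C_k\dot v_k&=I_k-P_k/v_k-j_k,\\
L_d\,\tfrac{d}{dt}j_k&=-r_dj_k-u_kw_k+v_k,\\
C_d\dot w_k&=-w_k/R_d+u_kj_k.
\end{aligned}\tag{4}
$$

Here $j_k$ is the damper current, $w_k>0$ its internal capacitor voltage, and $u_k\in[0,1]$ its duty cycle. The band applies only to the bus voltages. At an equilibrium, $v_kj_k=r_dj_k^2+w_k^2/R_d\ge0$. Therefore (4) has no equilibrium when $P\notin\mathcal F$.

We call $P$ *sustainable in the band $a$* if, for some positive damper parameters and some control, the augmented system has a solution on $[0,\infty)$ with voltages in that band.

The energy $\frac12(C_kv_k^2+L_dj_k^2+C_dw_k^2)$ is nonnegative, and its derivative is at most $v_kI_k-P_k$. Every such solution therefore satisfies

$$
P_k\le\langle v_kI_k\rangle. \tag{5}
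$$

Our upper bounds use only (3), (5) and the band. They hold equally for any shunt devices that supply no net energy.

## 4. Main Results

We first describe the loads that periodic voltages can serve. We then prove the upper bound, show that it is sharp, and treat several loads. Finally, we design the controller.

### 4.1 Assignable loads

For a $T$-periodic function $f$, let $H_\tau f$ be the periodic solution of $\tau\dot y+y=f$. This is a weighted average of translates of $f$, so $H_\tau$ preserves means and does not increase the mean square. Moreover,

$$
\|H_\tau f-\langle f\rangle\|_\infty\le\frac{T}{2\tau}\|f-\langle f\rangle\|_\infty. \tag{6}
$$

Indeed, if $f_1$ is a primitive of $f-\langle f\rangle$, then $H_\tau f-\langle f\rangle=(f_1-H_\tau f_1)/\tau$, and the oscillation of $f_1$ is at most $\frac T2\|f-\langle f\rangle\|_\infty$.

A *profile* is a smooth periodic function $v^*$ with values in $(aE,E)^n$. It induces unique periodic line currents, and thus the powers $p_k(v^*):=\langle v_k^*I_k^*\rangle$. We call $P\ge0$ *assignable in the band $a$* if $P<p(v^*)$ for some profile.

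Subsection 4.5 shows that assignable loads are sustainable. Note that an assignable load remains assignable when all its entries are slightly increased.

**Proposition 2.** *Assume that the buses form a connected graph without the source, and let $P^\circ:=p(\frac E2\mathbf 1)$. Every $P\in\mathcal F\setminus\{P^\circ\}$ is assignable in the band $0$. The profile can be taken constant, apart from an arbitrarily small sinusoidal ripple at two adjacent buses. On the other hand, every sustainable load satisfies $\mathbf 1^\top P\le\mathbf 1^\top P^\circ$.*

*Proof.* Orient the lines at the source away from it. By (3) and (5),

$$
\mathbf 1^\top P\le\sum_{e\ni0}\langle Ei_e-r_ei_e^2\rangle\le\sum_{e\ni0}\frac{E^2}{4r_e}=\mathbf 1^\top P^\circ .
$$

For the first claim, take $\bar v>0$ with $b:=p(\bar v)-P\ge0$. Then $\bar I:=Y(E\mathbf 1-\bar v)\ge0$. Connectedness gives $Y^{-1}>0$, so $\bar v<E\mathbf 1$ unless $\bar I=0$. In that case $P=0$, and we replace $\bar v$ by $E\mathbf 1-\epsilon Y^{-1}\mathbf 1$ with $\epsilon>0$ small.

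The Jacobian of $p$ at $\bar v$ is $N=-\operatorname{diag}(\bar v)A$, where $A:=Y-\operatorname{diag}(\bar I_k/\bar v_k)$. Let $\xi(t)$ be a zero-mean ripple, $I^\xi$ the ripple currents it induces, and $c_k:=\langle\xi_kI_k^\xi\rangle$. For $v^*=\bar v+\epsilon\delta+\sqrt\epsilon\,\xi$ with $\delta$ constant,

$$
p(v^*)-P=(1-\epsilon)b+\epsilon(b+c+N\delta)+O(\epsilon^2).
$$

It suffices to achieve $b+c+N\delta>0$. By the separation theorem, such a $\delta$ exists provided that $\lambda^\top(b+c)>0$ for every nonzero $\lambda\ge0$ with $\lambda^\top N=0$.

If there is no such $\lambda$, take $\xi=0$. Otherwise $\operatorname{diag}(\bar v)\lambda$ is a nonnegative null vector of $A$, which is irreducible with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, $\lambda$ is positive and unique up to scale. If $b\ne0$, then $\xi=0$ works again.

Suppose $b=0$. A constant $\lambda$ would give $A\bar v=0$, hence $\bar v=\frac E2\mathbf 1$ and $P=P^\circ$. So some line $e$ joins buses $k,l$ with $\lambda_l>\lambda_k$. Take $\xi_k=\cos\omega t$, $\xi_l=\sin\omega t$, and zero elsewhere.

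The ripple current from $k$ to $l$ is $(\sin\omega t+\cos\omega t)/(\omega L_e)+O(\omega^{-2})$. The other lines at these buses carry currents in quadrature with the local ripple, up to $O(\omega^{-2})$. Thus

$$
\lambda^\top c=\frac{\lambda_l-\lambda_k}{2\omega L_e}+O(\omega^{-2}),
$$

which is positive for large $\omega$. ∎

**Remark 3.** The vector $P^\circ$ is the static demand of largest total power (Jeeninga et al., 2020a, Lemma 2.17). For one bus it is the only loadability limit, so the ceiling approached in (Machado et al., 2018) cannot be passed. For $n\ge2$ it is a single exceptional point.

### 4.2 Maximum power extraction

We first define the constant that replaces $1/4$. Put $s:=1+a$ and $\gamma:=1/s\in(\frac12,1]$. For $0<\theta\le\pi/2$, let

$$
\rho:=\sin^\gamma\theta\;{}_2F_1\big(\tfrac\gamma2,\tfrac\gamma2;\gamma+\tfrac12;\sin^2\theta\big),
$$

$$
\mu:=s\sin\theta\,\frac{\rho_\theta}{\rho},\qquad d:=\frac{\mu^2+a}{s},\qquad G:=\frac{\mu-d\cos\theta}{\sin\theta}.
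$$

Let $\theta_*$ be the first angle at which $\mu=a$, or $\pi/2$ if there is none. Define

$$
\kappa=\kappa(a):=G(\theta_*)^2 .
$$

For $a=0$ we simply have $\rho=\theta$ and $\mu=\sin\theta/\theta$.

**Proposition 4.** *The constant $\kappa(a)$ is positive. For $0\le a\le\frac12$,*

$$
\kappa(a)=\left[\frac{\Gamma(y+\frac12)^2}{\Gamma(y)\Gamma(y+1)}\right]^2,\qquad y=\frac1{2(1+a)}. \tag{7}
$$

*In particular, $\kappa(0)=4/\pi^2$ and $\kappa(\frac12)\approx0.2837$.*

*For any $a\in[0,1)$, set $\sigma:=\rho^2/\rho(\theta_*)^2$, $\eta:=\sqrt\kappa\cot\theta$ and $x:=\sigma G/\sqrt\kappa$. Then $x$ increases from $0$ to $1$ on $(0,\theta_*]$. With primes denoting $d/dx$, on $(0,1)$ we have $a<d<1$ and*

$$
2\sigma\eta'=-s\sigma'^2,\qquad(\sigma d)'=\eta,\qquad\sigma'^2\mu^2=\kappa+\eta^2. \tag{8}
$$

*As $x\to0$, both $\sigma$ and $\sigma\eta$ tend to zero. At $x=1$ we have $\sigma=1$, $\eta\ge0$ and $\eta(d-a)=0$.*

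*Proof.* Termwise differentiation gives $\rho_{\theta\theta}=-a\rho/(s\sin\theta)^2$. Hence

$$
\mu_\theta\sin\theta=\mu\cos\theta-d=\frac{(\mu-a)(1-\mu)}s-\mu(1-\cos\theta). \tag{9}
$$

Near zero, $\mu=1-\theta^2/(4\gamma+2)+O(\theta^4)$. By (9), $\mu_\theta<0$ wherever $\mu=1$. Thus $a<\mu<1$ on $(0,\theta_*)$, and so $a<d<1$. Since $\mu-d=(\mu-a)(1-\mu)/s$, we get $G>0$ on $(0,\theta_*]$.

From the definitions and (9),

$$
\sigma_\theta=\frac{2\sigma\mu}{s\sin\theta},\qquad d_\theta=\frac{2\mu(\mu\cos\theta-d)}{s\sin\theta},\qquad G_\theta=-d_\theta\cot\theta .
$$

Consequently $x_\theta=2\sigma\mu^2/(s\sqrt\kappa)>0$ and $\sigma'=\sqrt\kappa/(\mu\sin\theta)$. The identities (8) follow by substitution. The endpoint values follow from $G=O(\theta)$, from $\sigma=O(\theta^{2\gamma})$ with $2\gamma>1$, and from the definition of $\theta_*$.

Gauss's connection formula at argument $1$ gives, near $\pi/2$,

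$$
\rho=\sqrt\pi\,\Gamma(\gamma+\tfrac12)\left[\frac1{\Gamma(y+\frac12)^2}-\frac{2\cos\theta}{\Gamma(y)^2}\right]+O(\cos^2\theta).
$$

So $\mu(\pi/2)$ equals the bracket in (7). This bracket increases with $y$, because the digamma function is concave. It equals $0.5326\ldots$ at $y=\frac13$. Thus $\mu(\pi/2)>a$ for $a\le\frac12$.

For $a>0$, (9) shows that $\mu$ cannot return above $a$ after reaching it. For $a=0$, $\mu$ is positive throughout. Hence $\theta_*=\pi/2$ and $\kappa=\mu(\pi/2)^2$. ∎

We can now state the transfer law.

**Proposition 5.** *In any network, every load sustainable in the band $a$ satisfies*

$$
\sum_{k\in S}P_k\le\kappa(a)\frac{E^2}{R(S)}\qquad\text{for every nonempty set }S\text{ of buses}. \tag{10}
$$

*Proof.* By scaling, take $E=1$. Let $\varphi$ attain the minimum in (2), so $0\le\varphi\le1$. Orient each line $e=(k,l)$ so that $f_e:=(\varphi_l-\varphi_k)/r_e\ge0$. The flow $f$ is conserved at the buses outside $S$. Its inflows at the buses of $S$ are nonnegative and add up to $1/R(S)$.

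Fix a line with $f_e>0$. For $x\in[\varphi_k,\varphi_l]$, let $v(x,t)\in[a,1]$ interpolate linearly between $v_k(t)$ and $v_l(t)$, and put $J:=i_e/f_e$. Then (3) becomes

$$
\langle v\rangle'=-\langle J\rangle,\qquad\langle vJ\rangle'=-\langle J^2\rangle .
$$

Consider the continuous function

$$
\Phi(x):=\sigma^2\langle vJ\rangle+2\sigma\eta\,(\langle v\rangle-d)-\kappa x .
$$

By (8) and $\mu^2=sd-a$, we have $2(\sigma\eta d)'+\kappa=\eta^2-a\sigma'^2$. Therefore

$$
\begin{aligned}
\Phi'&=2\sigma\sigma'\langle vJ\rangle-\sigma^2\langle J^2\rangle+(2\sigma'\eta-s\sigma'^2)\langle v\rangle-2\sigma\eta\langle J\rangle-\eta^2+a\sigma'^2\\
&=-\big\langle(\sigma J-\sigma'v+\eta)^2\big\rangle-\sigma'^2\big\langle(v-a)(1-v)\big\rangle\le0 .
\end{aligned}
$$

Let $\beta_k$ be the value of $2\sigma\eta(\langle v_k\rangle-d)-\kappa x$ at $x=\varphi_k$. Multiplying $\Phi(\varphi_l)\le\Phi(\varphi_k)$ by $f_e$ gives

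$$
\sigma(\varphi_l)^2\langle v_li_e\rangle-\sigma(\varphi_k)^2\langle v_ki_e\rangle\le f_e(\beta_k-\beta_l).
$$

This also holds when $f_e=0$, since the left side is then $-\sigma(\varphi_k)^2r_e\langle i_e^2\rangle$.

Now sum over all lines. The terms $\beta_k$ cancel at the buses outside $S$. Proposition 4 gives $\sigma(0)=\beta_0=0$, and $\beta_k\ge-\kappa$ on $S$. Hence

$$
\sum_k\sigma(\varphi_k)^2\langle v_kI_k\rangle\le\kappa/R(S).
$$

Using (5), $P\ge0$ and $\sigma(1)=1$ completes the proof. ∎

**Remark 6.** For $a=0$, the weight $\sigma$ comes from the extremal function of the inequality $(\int_0^\infty f)^4\le\pi^2\int_0^\infty f^2\int_0^\infty x^2f^2$ of (Carlson, 1934). This is the origin of the factor $\pi^2$.

### 4.3 Feeders that approach the bound

A *feeder* is a path with the source at one end. The expression for $\Phi'$ suggests voltages that alternate between the two ends of the band. We realize them as a traveling wave, keeping $E=1$ in the construction.

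A *block* is a pair $(d,q)$ of smooth functions on a compact interval such that $a<d<1$ and

$$
-q'\ \ge\ d'^2+\frac{(q+dd')^2}{(d-a)(1-d)}. \tag{11}
$$

Here $x$ measures resistance along the feeder, $d$ is the mean voltage and $q$ is the mean power flow.

**Proposition 7.** *Let blocks be given on consecutive intervals with endpoints $x_0<\dots<x_N$. Assume that $d$ is continuous and that the drops $\Pi_\nu:=q(x_\nu^-)-q(x_\nu^+)$, $1\le\nu\le N$, are positive, where $q(x_N^+):=0$. Fix $\tau,\epsilon>0$.*

*Divide each interval into $M$ equal parts and put a bus at every division point, endpoints included. Join consecutive buses by a line whose resistance is their distance. Join the source to $x_0$ by a line of resistance $(x_1-x_0)/M$. Let $L_e=\tau r_e$ on all lines.*

*For all large $M$, some profile in the band $a$ delivers positive power to every bus, and more than $\Pi_\nu-\epsilon$ to the bus at $x_\nu$, $1\le\nu\le N$.*

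*Proof. Step 1: smoothing.* Let $K_\delta\ge0$ be a smooth $1$-periodic approximate identity with unit mean. Set

$$
V(x,\xi):=\delta d+(1-\delta)\Big[a+(1-a)\int_0^{(d-a)/(1-a)}K_\delta(\xi-y)\,dy\Big].
$$

This function takes values in $(a,1)$ and has mean $d(x)$ in $\xi$. Its variance $\Sigma_\delta(x)$ tends uniformly to $(d-a)(1-d)$ as $\delta\to0$.

Let $\chi(x)\ge0$ be the slack in (11). On each interval, solve

$$
-q_\delta'=d'^2+(q_\delta+dd')^2/\Sigma_\delta+\chi+\delta
$$

from the same initial value as $q$. By continuous dependence, $q_\delta$ exists on the whole interval for small $\delta$ and tends uniformly to $q$. Fix $\delta$ so that its drops exceed $\max(0,\Pi_\nu-\epsilon)$.

*Step 2: the wave.* Put $\alpha:=(q_\delta+dd')/\Sigma_\delta$ and

$$
v(x,t):=V(x,\xi),\qquad\xi=\frac1T\Big(t-\tau\int_{x_0}^x\alpha\Big).
$$

This function is continuous, and smooth on each interval. The periodic solution of $\tau\partial_ti+i=-\partial_xv$ is

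$$
i=\alpha V-H_{\tau/T}(\alpha V+V_x),
$$

where the filter acts on $\xi$ and $V_x$ is taken at fixed $\xi$.

Apply (6) to $\alpha V+V_x$ and to its $x$-derivative. As $T\to0$, the current tends to $\alpha(V-d)-d'$ uniformly, together with its $x$-derivative at fixed $\xi$. Hence, on each interval,

$$
\langle vi\rangle\to q_\delta\ \text{ in }C^1,\qquad\langle i^2\rangle\to d'^2+\alpha^2\Sigma_\delta\ \text{ uniformly}.
$$

Since $\langle i\,\partial_xv\rangle=-\langle i^2\rangle$, it follows that

$$
-\langle v\,\partial_xi\rangle=-\langle vi\rangle'-\langle i^2\rangle\to\chi+\delta>0 .
$$

Fix $T$ so that $-\langle v\,\partial_xi\rangle\ge\delta/2$ and the drops of $\langle vi\rangle$ exceed $\max(0,\Pi_\nu-\epsilon)$.

*Step 3: sampling.* Give the bus at $x$ the voltage $v(x,\cdot)$. By linearity, the periodic current between consecutive buses is exactly the average of $i(\cdot,t)$ over their segment.

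A bus interior to an interval with spacing $h$ therefore receives $-h\langle v\,\partial_xi\rangle+O(h^2)$, uniformly. This is positive for large $M$. The power received at $x_\nu$, $\nu\ge1$, tends to the drop of $\langle vi\rangle$ there.

The bus at $x_0$ sends a bounded power downstream. From the source line, of resistance $h$, it receives

$$
h^{-1}\langle v\,H_\tau(1-v)\rangle\ge h^{-1}\langle v(1-v)\rangle,
$$

which tends to infinity. ∎

**Corollary 8.** *Fix $R,\tau>0$ and $0\le P<\kappa(a)E^2/R$. Consider a feeder of $n$ identical lines with resistance $R/n$ and inductance $\tau R/n$. For all large $n$, the single load $P$ at its last bus is assignable in the band $a$. Hence the constant in (10) is sharp.*

*Proof.* Take $d$ from Proposition 4, and

$$
q:=\kappa x/\sigma^2=(\sigma'\mu^2-\eta d)/\sigma .
$$

We have $d'=(\eta-\sigma'd)/\sigma$ and $\mu^2-d^2=(d-a)(1-d)$. Thus $q+dd'=\sigma'(\mu^2-d^2)/\sigma$. By (8), both sides of (11) equal

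$$
(\sigma'^2\mu^2-2\sigma'\eta d+\eta^2)/\sigma^2 .
$$

So $(d,q)$ is a block on any $[x_0,x_1]\subset(0,1)$. Moreover, $(x_1-x_0)q(x_1)\to\kappa$ as this interval fills $(0,1)$.

Apply Proposition 7 with $N=1$. The resulting feeder has $M+1$ identical lines, with total resistance above $x_1-x_0$. Multiplying all resistances and inductances by a constant divides the powers by that constant, which gives the claim. ∎

**Remark 9.** With $a=0$, the static limit is exceeded by a factor approaching $16/\pi^2\approx1.62$. With voltages above $E/2$, the factor is about $1.13$. These values describe ultimate capacity, not efficient operation: since $q(x)\to\infty$ as $x\to0$, the losses of the construction grow without bound near the limit.

### 4.4 Networks with several loads

Define the *overload factor* $g(P):=\inf\{g>0:P/g\in\mathcal F\}$. Let $g_m(a)$ be its supremum over all networks and all loads sustainable in the band $a$ with at most $m$ nonzero entries. The preceding results give $g_1(a)=4\kappa(a)$.

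**Proposition 10.** *For $m\ge2$ and $a\in[0,1)$,*

$$
2\kappa(a)\,m\ \le\ g_m(a)\ \le\ 2\kappa(a)\,\frac{m+m^{1/3}}{1-m^{-2/3}} .
$$

*The lower bound already holds for assignable loads on feeders. In particular, $g_m(0)\sim8m/\pi^2$, and $g_m(a)$ grows linearly in $m$ for every band.*

*Proof.* Take $E=1$.

*Lower bound.* Let $\mathsf A$ be a block from Corollary 8 whose length times its final value of $q$ exceeds $\kappa-\epsilon$. Let its mean voltage run from $d_0$ to $d_1$.

Let $\Sigma_0>0$ be the minimum of $(d-a)(1-d)$ between these values, and put $c_0:=(1+4/\Sigma_0)^{-1}$. Choose $b>1$ with $|d_0-d_1|\le c_0\ln b$. On $[1,b]$, define

$$
q=\frac{c_0}{x},\qquad d=d_1+(d_0-d_1)\frac{\ln x}{\ln b}.
$$

The right side of (11) is at most $c_0^2(1+4/\Sigma_0)/x^2=-q'$. This is therefore a block, $\mathsf B$, which restores the mean voltage to $d_0$.

Condition (11) is invariant under translations and under the stretching $(d,q)\mapsto(d(x/K),\,q(x/K)/K)$. Concatenate $2m-1$ blocks $\mathsf A,\mathsf B,\dots,\mathsf A$, stretching the $\nu$-th by $K^\nu$. For large $K$, all drops are positive. At the end of each copy of $\mathsf A$, the drop times the length of that copy exceeds $\kappa-\epsilon$. Proposition 7 then gives a feeder and an assignable $P$ with $m$ nonzero entries such that

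$$
\sum_kR(k)P_k>m(\kappa-\epsilon).
$$

Suppose that $p(v)\ge P/g$ for a constant $v>0$ on this feeder. Number the buses and lines from the source. All $I_k$ are nonnegative, so the voltages are nonincreasing and $v_ki_k\ge\sum_{l\ge k}P_l/g$. Summing $v_{k-1}^2-v_k^2\ge2r_kv_ki_k$ gives $1\ge2\sum_kR(k)P_k/g$. Hence $g(P)\ge2m(\kappa-\epsilon)$.

*Upper bound.* We use a level-set argument of the kind employed for capacitary inequalities (Maz'ya, 2011). Let $P$ be sustainable. Fix $c\in(0,1)$ and

$$
g>2\kappa\,\frac{m+1/c}{1-c^2}, \tag{12}
$$

and put $Q:=P/g$. By Brouwer's theorem there is a constant $v\le\mathbf 1$ with

$$
v=\mathbf 1-Y^{-1}I,\qquad I_k=Q_k/\hat v_k,\qquad\hat v_k:=\max(v_k,c).
$$

If $\min_kv_k>c$, then $Q=p(v)\in\mathcal F$. We show that the other case is impossible.

In that case, $S_y:=\{k:v_k<y\}$ is nonempty for $y\in(c,1)$. Put

$$
F(y):=\sum_{k\in S_y}I_k,\qquad Q(y):=\sum_{k\in S_y}Q_k,\qquad X(y):=\int_y^1\frac{dz}{F(z)} .
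$$

By Kirchhoff's law, $F(y)$ is the sum of $|i_e|=|v_k-v_l|/r_e$ over the lines with exactly one end in $S_y$. In particular, it is a positive step function.

Use $\varphi_k=X(\max(v_k,y))/X(y)$ in (2). By Cauchy–Schwarz, line $e$ contributes at most $X(y)^{-2}|i_e|\int F^{-2}dz$. The integral runs over the levels in $(y,1)$ that the line crosses. Summing over the lines gives $R(S_y)\ge X(y)$. With (10), we obtain

$$
cF(y)X(y)\le Q(y)X(y)\le\kappa/g .
$$

Letting $y\downarrow\hat v_k$ also gives $Q_kX(\hat v_k)\le\kappa/g$, which is trivial if $\hat v_k=1$.

From the definitions, $yF(y)=Q(y)+\int_c^yF(z)\,dz$. Dividing by $F(y)$ and integrating over $(c,1)$,

$$
\frac{1-c^2}2=\sum_kQ_kX(\hat v_k)+\int_c^1F(z)X(z)\,dz\le\frac\kappa g\Big(m+\frac1c\Big).
$$

This contradicts (12). Taking $c=m^{-1/3}$ finishes the proof. ∎

### 4.5 Control realizability and adaptive stabilization

Fix a profile $v^*$ of period $T$, and drop the bus index. Write $U:=uw$ and $W:=w^2$. As in (Machado et al., 2018), the last equation of (4) becomes a stable filter in cascade:

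$$
\tfrac12R_dC_d\dot W+W=R_d\,Uj. \tag{13}
$$

The periodic signals associated with $v^*$ are

$$
j^*=I^*-C\dot v^*-\frac P{v^*},\qquad U^*=v^*-r_dj^*-L_d\frac{dj^*}{dt},\qquad W^*=R_dH_{R_dC_d/2}(U^*j^*).
$$

They define a solution of (4) with duty cycle in $(0,1)$ if, at every bus and at all times,

$$
U^*>0,\qquad W^*>(U^*)^2. \tag{14}
$$

**Proposition 11.** *Let $0\le\bar P<p(v^*)$ and fix $C_d>0$. If $r_d$, $L_d$ and $1/R_d$ are sufficiently small, then (14) holds for all $0\le P\le\bar P$. In particular, assignable loads are sustainable.*

*Proof.* The mean of $U^*j^*$ is $\Delta:=p(v^*)-P-r_d\langle(j^*)^2\rangle$. By (6),

$$
W^*\ge R_d\Delta-\frac T{C_d}\|U^*j^*-\Delta\|_\infty . \tag{15}
$$

The current $j^*$ does not depend on the damper parameters, and is bounded in $C^1$ uniformly in $P$. For small $r_d$ and $L_d$, both $U^*$ and $\Delta$ are therefore bounded above and below by positive constants. Taking $R_d$ large in (15) gives (14). ∎

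The controller below is a tracking version of the design in (Machado et al., 2018), and uses their power estimator. See (Ortega et al., 1998) and (Astolfi et al., 2008) for the underlying PBC and I&I methods. With gains $k_1,k_2,k_3>0$, set at each bus

$$
\begin{aligned}
\hat P&=\zeta-\tfrac12k_3Cv^2,\qquad\dot\zeta=k_3\big(v(I-j)-\hat P\big),\\
j^d&=I^*-C\dot v^*-\hat P/v+k_1(v-v^*),\\
D&=\dot I^*-C\ddot v^*-k_1\dot v^*+\big(k_1+\hat P/v^2\big)\big(I-\hat P/v-j\big)/C,\\
u&=\big[v^*-r_dj^d-L_dD+k_2(j-j^d)\big]/w .
\end{aligned}\tag{16}
$$

This law uses local measurements and a common clock. Its references are computed from the network data. It does not use $P$.

**Proposition 12.** *Assume (14). Then the periodic solution associated with $v^*$, with $\hat P=P$, is locally exponentially stable for the network in closed loop with (16). All solutions starting sufficiently close to it have voltages in the band and duty cycles in $(0,1)$.*

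*Proof.* Put $\tilde P=\hat P-P$ and $\tilde j=j-j^d$. Let the other tildes denote deviations from the periodic signals. Substitution gives

$$
\begin{aligned}
\dot{\tilde P}&=-k_3\tilde P,\\
C\dot{\tilde v}&=\tilde I-k_1\tilde v-\tilde j+\tilde P/v,\\
L_d\tfrac{d}{dt}\tilde j&=\tilde v-(r_d+k_2)\tilde j-\frac{L_d}{v}\Big(k_3+\frac{k_1+\hat P/v^2}{C}\Big)\tilde P .
\end{aligned}
$$

Consider

$$
\mathcal V:=\tfrac12\sum_eL_e\tilde i_e^2+\tfrac12\sum_k\big(C_k\tilde v_k^2+L_d\tilde j_k^2+K\tilde P_k^2\big).
$$

The interconnection terms cancel in its derivative. Near the periodic solution, there is a constant $c$, independent of $K$ and $t$, such that

$$
\dot{\mathcal V}\le-\sum_er_e\tilde i_e^2-k_1|\tilde v|^2-(r_d+k_2)|\tilde j|^2-Kk_3|\tilde P|^2+c|\tilde P|(|\tilde v|+|\tilde j|).
$$

The right side is negative definite for large $K$, so these errors decay exponentially.

By (13), $\tilde W$ is the output of a stable linear filter whose input is bounded by a multiple of those errors. It therefore stays small and decays exponentially as well. The strict inequalities (14) and $aE<v^*<E$ persist under small errors. ∎

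## 5. Numerical Validation

We connect two copies of the circuit of (Machado et al., 2018) in cascade, keeping all their component values.

| Element | Values |
|---|---|
| Source | $E=24$ V |
| Each line and bus | $r=0.3\ \Omega$, $L=85\ \mu$H, $C=200\ \mu$F |
| Each damper | $r_d=5$ m$\Omega$, $L_d=100\ \mu$H, $C_d=1$ mF, $R_d=1$ k$\Omega$ |

The only load is at bus 2, so equilibria require $P_2\le240$ W. We verify (14) for $P_2=240.5$ W by direct evaluation, without simulation.

Let $\omega=3r/L$, which corresponds to about 1.7 kHz, and put $\psi=\omega t$. Choose

$$
v_1^*=17.88+3\cos\psi-4\sin\psi,\qquad v_2^*=12+3.3\cos\psi .
$$

The periodic line currents are

$$
i_1^*=20.4-5\cos\psi-\tfrac53\sin\psi,\qquad i_2^*=19.6+3.9\cos\psi-\tfrac{49}{30}\sin\psi .
$$

They give $p_1\approx1.021$ W and $p_2=241.635$ W. With rounded coefficients,

$$
\begin{aligned}
j_1^*&=0.8-0.429\cos\psi+6.320\sin\psi,\\
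j_2^*&=19.6+3.9\cos\psi+5.355\sin\psi-240.5/v_2^*,\\
U_1^*&=17.88-3.691\cos\psi-4.455\sin\psi-r_dj_1^*,\\
U_2^*&=12-2.370\cos\psi+4.129\sin\psi+840.34\sin\psi/(v_2^*)^2-r_dj_2^* .
\end{aligned}
$$

The maximum of $|\sin\psi|/(v_2^*)^2$ occurs at $\cos\psi\approx-0.485$ and is below $0.00809$. Hence $|j_k^*|<14.7$ A and $0.3<U_k^*<23.8$ V at both buses.

The mean squares of the damper currents are $20.7$ and $63.7$ A². This gives $\Delta_1\approx0.917$ W and $\Delta_2\approx0.816$ W. Since $T/C_d<0.594\ \Omega$, inequality (15) yields

$$
W_k^*>810-0.594\cdot351>600>23.8^2 .
$$

Thus (14) holds. By Proposition 12, this circuit has a locally exponentially stable periodic regime at a load for which it has no equilibrium. The margin is small for these two sections. The gains of Corollary 8 are obtained with many sections and nearly ideal dampers.

## 6. Conclusions and Future Work

We have shown that the existence of equilibria is not the loadability limit of an actively damped DC network with inductive lines. With one source and voltages in $(0,E]$, the sharp bound for a single load is $4E^2/(\pi^2R)$. For $m$ loads, the largest possible overload factor is asymptotic to $8m/\pi^2$. Both values are approached by locally stable periodic regimes on feeders with sufficiently ideal dampers at all buses.

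The following questions remain open.

- Characterize the sustainable loads of a given network when only some buses have dampers.
- Find the sharp constants under current ratings or a prescribed efficiency.
- Estimate the region of attraction of (16) and its robustness to errors in the line data.
- Determine $g_m(a)$ exactly for $m\ge2$.
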